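\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Sharp Restricted Isometry Conditions and Optimal Weights for Multi-weight Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimates of the column and row subspaces of a rank-$r$ matrix can be built into nuclear norm minimization by means of weights. The existing guarantees for this program are sufficient conditions on the restricted isometry constant of order $32r$. We determine the condition that the program actually needs. In an explicit range of parameters, the critical isometry order for a constant $\delta$ is
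$2r+\frac{2\delta}{1+\delta}\mu+\frac{\delta^2}{1-\delta^2}\nu^2$,
where $\mu$ and $\nu$ are explicit functions of the weights and the principal angles. Recovery is stable and robust above this order and can fail below it in large dimension, with at most one integer order undecided. We also prove a limit that no choice of weights can exceed. Explicit weights attain it when the sines of the column and row angles are proportional, and asymptotically for small angles in general. For angles of size $\epsilon$, the best admissible restricted condition number is of order $\epsilon^{-1}$, while the earlier conditions allow at most order $\epsilon^{-1/2}$.
\end{abstract}

\section{Introduction}
Collaborative filtering, seismic interpolation and channel estimation all call for the recovery of a nearly low-rank matrix $X\in\R^{n\times n}$ from data $y$ with $\|y-\A(X)\|_2\le e$, where $\A$ is linear. The standard convex method minimizes the nuclear norm \cite{recht}. Let $X_r$ be a truncated SVD of $X$ of rank $r$, with column and row subspaces $\U$ and $\V$, and let $X_{r^+}=X-X_r$. Earlier data often provide estimates $\widetilde\U$ and $\widetilde\V$ of these subspaces, of dimension $r'\ge r$. To exploit them, Fazael Ardakani, Daei and Haddadi \cite{source} proposed the program
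\begin{equation}\label{prog}
\min_{Z\in\R^{n\times n}}\|Q_uZQ_v\|_*\quad\text{s.t.}\quad\|y-\A(Z)\|_2\le e,
\end{equation}
where
\[
Q_u=\sum_{i=1}^{r'}\lambda_i\tilde u_i\tilde u_i^T+P_{\widetilde\U^\perp},\qquad
Q_v=\sum_{i=1}^{r'}\gamma_i\tilde v_i\tilde v_i^T+P_{\widetilde\V^\perp}.
\]
Here $(\tilde u_i)$ and $(\tilde v_i)$ are orthonormal bases of the prior subspaces, and $\lambda_i,\gamma_i\in(0,1]$ are the weights. The main theorem of \cite{source} gives a sufficient restricted isometry property (RIP) for \eqref{prog}, and the weights are then tuned numerically to weaken it. This leaves open which RIP is needed, and which weights are best for the program itself.

\subsection{Contributions}
We answer these questions in three steps.
\begin{enumerate}
\item For arbitrary weights we identify the critical RIP order $\Phi(\delta)$ of \eqref{prog}, with an error bound above it and counterexamples below it (Theorem~\ref{thm:crit}).
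\item Our main result evaluates $\Phi$ in terms of all the principal angles and weights (Theorem~\ref{thm:main}).
\item We bound $\Phi$ from below over all weights and bases, and give weights that meet the bound (Theorem~\ref{thm:opt}).
\end{enumerate}
In the first example of \cite{source}, the admissible isometry constant rises from $0.68$ to $0.986$, and no weights can reach $0.988$ in large dimension.

\subsection{Related Works and Key Differences}
Program \eqref{prog} with one weight per subspace goes back to Aravkin et al.\ \cite{aravkin}. Eftekhari et al.\ \cite{eftekhari} proved an RIP guarantee for it, and \cite{source} extended that analysis to several weights. These are the best RIP guarantees for \eqref{prog} with nontrivial weights that we know of, and neither has a converse. Daei et al.\ \cite{daei} choose weights for Gaussian measurements through the statistical dimension, and \cite{completion} treats matrix completion. The triangular factorization of $Q_u$ that we use comes from \cite{eftekhari,daei,source}.

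Without weights the sharp conditions are known. They are $\delta_{tr}<\sqrt{(t-1)/t}$ for $t\ge4/3$, due to Cai and Zhang \cite{caizhang}, and $\delta_{tr}<t/(4-t)$ for $t<4/3$, due to Zhang and Li \cite{zhangli}. Both were recently extended to the matrix LASSO \cite{ryzhang}. For sparse vectors with a prior support, Chen and Li \cite{chenli} adapt the method of \cite{caizhang}, and Needell et al.\ \cite{needell} allow several weights. Necessary conditions and sufficient conditions in terms of general descent cones appear in \cite{tg,tgv}.

Our proof of Theorem~\ref{thm:crit} borrows the sparse representation of a polytope from \cite{caizhang}, and operators with a one-dimensional kernel from \cite{davies,caizhang}. The new difficulty is that the weights do not commute with the projections onto $\U$ and $\V$, so the problem does not reduce to one about vectors. Theorems~\ref{thm:main} and~\ref{thm:opt} deal with this.

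\subsection{Outline and Notations}
Section~\ref{sec:old} recalls the existing guarantees. Section~\ref{sec:main} states the sharp conditions, Section~\ref{sec:opt} treats the choice of weights, and Section~\ref{sec:num} gives a numerical comparison. The proofs are in the appendices.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values $\sigma_i(\cdot)$ are non-increasing, $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$, and $x_+=\max\{x,0\}$. We assume $n\ge2r'$. For $\delta\in(0,1)$ we write
\[
\rho=\frac{2\delta}{1+\delta},\qquad\tau=\frac{\delta}{1-\delta},\qquad z=\frac{\delta^2}{1-\delta^2},
\]
so that $\rho=2(1-\rho)\tau$ and $z=(1-\rho)\tau^2=\rho\tau/2$.

\section{Single Weight and Multi-weight Guarantees}\label{sec:old}
\begin{defn}
The constant $\delta_k=\delta_k(\A)$ is the least number such that
$(1-\delta_k)\|Z\|_F^2\le\|\A(Z)\|_2^2\le(1+\delta_k)\|Z\|_F^2$
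for all $Z$ of rank at most $k$.
\end{defn}
The papers \cite{eftekhari,source} use the same definition without the squares. We call their constant $\varepsilon_k$. A common rescaling of $\A$, $y$ and $e$ does not change \eqref{prog}, and up to such a rescaling the bounds $\varepsilon_k\le\varepsilon$ and $\delta_k\le\delta$ are equivalent when
\begin{equation}\label{convert}
K:=\frac{1+\varepsilon}{1-\varepsilon}=\sqrt{\frac{1+\delta}{1-\delta}}=\sqrt z+\sqrt{1+z}.
\end{equation}
We call $K$ the restricted condition number.

Let $s_i$ and $c_i$, $i\le r$, be the sines and cosines of the principal angles between $\U$ and $\widetilde\U$, with the angles in non-increasing order. Put
\begin{equation}\label{dlb}
d_i=\sqrt{\lambda_i^2c_i^2+s_i^2},\qquad l_i=\frac{(1-\lambda_i^2)s_ic_i}{d_i},\qquad b_i=\frac{\lambda_i}{d_i}.
\end{equation}
A bar marks the same quantities for $\V$, $\widetilde\V$ and $\gamma_i$. The weights are \emph{aligned} if $\U$ has an orthonormal basis $(u_i)$ with $\langle u_i,\tilde u_i\rangle=c_i$ and $\langle u_i,\tilde u_j\rangle=0$ for $j\ne i$, and likewise for $\V$. The analysis in \cite{source} uses alignment. With a single weight per subspace it is no restriction. Finally, let
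\[
\alpha_3=\max_i\sqrt{d_i^2+l_i^2}+\max_i\sqrt{\bar d_i^2+\bar l_i^2}\le2 .
\]

\begin{thm}[as stated in \cite{source}]\label{thm:old}
For aligned weights, suppose that the number $K$ associated with $\varepsilon_{32r}$ satisfies $K^2\le15/(\alpha_3^2+\alpha_4^2)$, where $\alpha_4\ge0$ is a further function of the angles and weights. Then a solution $\widehat X$ of \eqref{prog} satisfies $\|\widehat X-X\|_F\le C_0\|X_{r^+}\|_*+C_1e$, with constants depending on $r$, $\varepsilon_{32r}$, $\alpha_3$ and $\alpha_4$.
\end{thm}
We use this statement only for comparison; it needs a restriction on $r'$ (Remark~\ref{rem:false}). The single-weight condition of \cite{eftekhari} has $r'=r$, is also of order $32r$, and requires $K^2\le24.3/\alpha_3^2$.

\section{Sharp Conditions for Non-Uniform Weighting}\label{sec:main}
Fix the true subspaces, the prior subspaces and the weights. Let $\Pi_u$ and $\Pi_v$ be the orthogonal projections onto $Q_u\U$ and $Q_v\V$, and write $\Pi^\perp=I-\Pi$. Define
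\begin{align}
D(H)&=\|\Pi_u^\perp Q_uHQ_v\Pi_v^\perp\|_*-\|\Pi_uQ_uHQ_v\Pi_v\|_*,\nonumber\\
J(H)&=\sum_i\varphi(\sigma_i(H))-\rho D(H),\qquad\varphi(x)=\min\{\rho x,\,1-(1-\rho)x^2\},\nonumber\\
\Phi(\delta)&=\max_{H\in\R^{n\times n}}J(H).\label{Phi}
\end{align}
The two branches of $\varphi$ meet at $x=1$. The maximum exists because $J$ is continuous and tends to $-\infty$, and $\Phi\ge J(0)=0$.

We say that the pair $(k,\delta)$ \emph{fails} if there are an operator with $\delta_k(\A)<\delta$ and a rank-$r$ matrix $X$ with subspaces $\U,\V$ such that $X$ does not solve \eqref{prog} for $y=\A(X)$ and $e=0$. The first result shows that $\Phi$ is the critical order. It does not need alignment.

\begin{thm}\label{thm:crit}
Let $\delta\in(0,1)$ and let $k$ be a positive integer.
\begin{enumerate}
\item[(a)] Suppose that $\kappa:=k-\Phi(\delta)-\frac1{1+\delta}>0$ and $\delta_k<\delta$. Then every solution $\widehat X$ of \eqref{prog} satisfies
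\begin{equation}\label{err}
\|\widehat X-X\|_F\le\max\left\{\frac4\kappa\sqrt{\frac{k\delta}{1-\delta^2}}\,\|X_{r^+}\|_*,\ \frac{2\sqrt{\delta(1+\delta_k)}}{\delta-\delta_k}\,e\right\}.
\end{equation}
\item[(b)] Let $n\ge(2+1/\delta)k+2$. If some $H$ of rank at most $k$ has $J(H)>k+\rho/4$, then $(k,\delta)$ fails.
\item[(c)] The maximum in \eqref{Phi} is attained at rank at most $2(r+r')$. Hence, for $n$ as in (b), $(k,\delta)$ fails whenever $2(r+r')\le k<\Phi(\delta)-\rho/4$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:crit}.\end{proof}

The interval between the two bounds has length $\frac1{1+\delta}+\frac\rho4<1$, so it contains at most one integer.

We now evaluate $\Phi$. With $\pi$ ranging over the permutations of $\{1,\dots,r\}$, set
\[
w_{ij}=d_i^2\bar d_j^2+d_i^2\bar l_j^2+l_i^2\bar d_j^2,\qquad
\nu^2=\max_\pi\sum_{i=1}^rw_{i\pi(i)},\qquad
\mu=\sum_{i=r+1}^{r'}(2-\lambda_i-\gamma_i).
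\]

\begin{thm}\label{thm:main}
Let the weights be aligned.
\begin{enumerate}
\item[(a)] For every $\delta$, $\ \Phi(\delta)\le2r+2r'+zr(\alpha_3/2)^4$.
\item[(b)] Suppose that, for some $\zeta>0$ and all $i\le r$,
\begin{equation}\label{zeta}
\beta_i^2:=b_i^2-\zeta l_i^2>0,\qquad\bar\beta_i^2:=\bar b_i^2-\bar l_i^2/\zeta>0 .
\end{equation}
Take the positive roots and put $\eta=\sum_{i\le r}(2-\beta_i-\bar\beta_i)<2r$. Then, for every $\delta$,
\[
\Phi(\delta)\le2r+\rho(\mu+\eta)+z\nu^2 .
\]
\item[(c)] Suppose also that all $l_i$ and $\bar l_j$ are positive and that
\begin{equation}\label{regime}
\tau\ge\max_{i,j\le r}\ \max\left\{\frac{\sqrt{w_{ij}}}{d_il_i\bar d_j\bar l_j},\ \frac{4(\beta_i^{-2}-1)}{l_i^2\bar d_j^2},\ \frac{4(\bar\beta_j^{-2}-1)}{d_i^2\bar l_j^2}\right\}.
\end{equation}
Then the maximum in \eqref{Phi} is attained at rank at most $2r'$, and
\begin{equation}\label{exact}
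\Phi(\delta)=2r+\frac{2\delta}{1+\delta}\,\mu+\frac{\delta^2}{1-\delta^2}\,\nu^2 .
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{rem}[The threshold at a given order]
For $q>0$, the solution of $\rho\mu+z\nu^2=q$ is
\[
\delta^\star(q)=\frac{q}{\mu+\sqrt{(q-\mu)^2+q\nu^2}},
\]
which equals $\sqrt{q/(q+\nu^2)}$ when $\mu=0$. Let $k\ge\max\{2r',2r+2\}$, and let the hypotheses of (c) hold at $\delta^\star(k-2r-1)$. Then $\delta_k<\delta^\star(k-2r-1)$ guarantees stable and robust recovery. For large $n$, the condition $\delta_k<\delta^\star(k-2r+\frac14)$ does not even guarantee noiseless recovery.

Condition \eqref{regime} is mild for accurate priors. Take $r'=r$, all angles equal to $\theta$, $\zeta=1$, and the weights $\sqrt{\tan\theta}$ suggested in \cite{eftekhari}. As $\theta\to0$, \eqref{regime} reads $\tau\ge(8+o(1))/\theta$, while $\tau$ is of order $\theta^{-2}$ at the threshold. At $\theta=20^\circ$ it holds for $\tau\ge35$, and the threshold for $k=32r$ has $\tau>200$.
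\end{rem}

\begin{rem}[Comparison with Theorem~\ref{thm:old}]
By \eqref{convert}, $z<K^2/4$. The hypothesis of Theorem~\ref{thm:old} therefore gives $\delta_{32r}<\delta$ after rescaling, where $\delta$ is defined by $z=15/(4\alpha_3^2)$. For this $\delta$, Theorem~\ref{thm:main}(a) yields
\[
\Phi\le2r+2r'+\tfrac{15}{64}r\alpha_3^2<3r+2r'.
\]
So the same constant is already sufficient at order $3r+2r'+1$. This is $5r+1$ when $r'=r$, and at most $32r$ when $r'\le14r$. In the same way, the constant of \cite{eftekhari} is sufficient at order $6r+1$.
\end{rem}

\begin{rem}[The order must depend on $r'$]\label{rem:false}
Take zero angles, $r'=128r$, and weights equal to $1$ for $i\le r$ and to $1/12$ for $i>r$. The formulas of \cite{source} give $\alpha_3=2$ and $\alpha_4=11/6$, so Theorem~\ref{thm:old} admits $\varepsilon_{32r}\le0.17$. Let $X=\sum_{i\le r}\tilde u_i\tilde v_i^T$ and $X'=\sum_{i>r}\tilde u_i\tilde v_i^T$, and let $\A$ be the orthogonal projection with kernel spanned by $X-X'$. Then $\varepsilon_{32r}=1-\sqrt{3/4}<0.14$. Yet $X'$ is feasible with objective $127r/144$, which is less than the objective $r$ of $X$. The proof in \cite{source} bounds by $2r$ the rank of a component of the error whose rank can be $2r'$.
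\end{rem}

\section{Optimal Weights}\label{sec:opt}
In this section all principal angles lie in $(0,\pi/2)$. Define
\[
\nu_\star^2=\sum_{i=1}^r\frac{2s_i\bar s_i}{1+s_i\bar s_i},\qquad
\nu_0^2=\sum_{i=1}^r\left(\frac{s_i^2}{1+s_i^2}+\frac{\bar s_i^2}{1+\bar s_i^2}\right).
\]

\begin{thm}\label{thm:opt}
In (b)--(d), the weights are aligned and equal to $1$ for $i>r$.
\begin{enumerate}
\item[(a)] Suppose that $\tau c_i\bar c_i\sqrt{s_i\bar s_i}\ge4$ for all $i$. For every choice of weights and bases, aligned or not,
\[
\Phi(\delta)\ge2r+z\nu_\star^2 .
\]
Moreover, $(k,\delta)$ fails if $2r\le k\le2r+z\nu_\star^2-\frac14$ and $n\ge(2+1/\delta)k+2$.
\item[(b)] Let $\lambda_i^2=s_i^2/(1+s_i^2)$ and $\gamma_i^2=\bar s_i^2/(1+\bar s_i^2)$. For every $k\ge4r+2$, the bound \eqref{err} holds whenever
\[
\delta_k<\delta:=\sqrt{\frac{k-4r-1}{k-4r-1+\nu_0^2}} .
\]
\item[(c)] Suppose that $\bar s_i=\zeta s_i$ for all $i$ and some $\zeta>0$. Then the weights $\lambda_i^2=\gamma_i^2=s_i\bar s_i/(1+s_i\bar s_i)$ satisfy \eqref{zeta} and give $\nu=\nu_\star$. They therefore minimize $\Phi(\delta)$ over all weights and bases, for every $\delta$ satisfying \eqref{regime} and the hypothesis of (a).
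\item[(d)] Let the angles be $\epsilon$ times fixed positive numbers, and fix $k>2r$ and $n\ge4k+2$. Let $z_{\rm opt}$ be the supremum of the values of $z$ for which, with some weights, $\delta_k<\delta$ guarantees exact recovery of every rank-$r$ matrix with subspaces $\U,\V$. As $\epsilon\to0$,
\[
k-2r-\tfrac12-o(1)\le z_{\rm opt}\,\nu_\star^2\le k-2r+\tfrac14 .
\]
The lower bound is achieved by $\lambda_i^2=\sqrt\epsilon\,s_i$ and $\gamma_i^2=\sqrt\epsilon\,\bar s_i$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

\begin{rem}
By (d) and \eqref{convert}, the best admissible $K$ is of order $\epsilon^{-1}$. On the other hand, Jensen's inequality gives $d_i^4\le\lambda_i^4c_i^2+s_i^2$, so
\[
d_i^2+l_i^2=\frac{\lambda_i^4c_i^2+s_i^2}{d_i^2}\ge\sqrt{\lambda_i^4c_i^2+s_i^2}\ge s_i .
\]
Hence $\alpha_3^2\ge s_1$, and the conditions of \cite{eftekhari,source} force $K=O(\epsilon^{-1/2})$ for all weights.
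\end{rem}

\section{Numerical Comparison}\label{sec:num}
Table~\ref{tab} evaluates the formulas above on the four examples in Table I of \cite{source}, where $r=3$, $r'=7$ and $k=96$. All entries are converted to $\varepsilon_{96}$ by \eqref{convert}. In each example the value reported in \cite{source} lies below the sharp unweighted threshold of \cite{caizhang}. Our guarantee lies above that threshold, and within $0.01$ of what any weights can achieve.

\begin{table}[h]
\centering
\caption{Admissible $\varepsilon_{96}$. The last column is the upper limit for all weights when $n\ge300$.}\label{tab}
\begin{tabular}{c|c|c|c|c|c}
\hline
Column angles (degrees)&Row angles (degrees)&\cite{source}&Unweighted \cite{caizhang}&Theorem~\ref{thm:opt}(b)&Theorem~\ref{thm:opt}(a)\\\hline
2.26, 2.98, 3.10&1.91, 2.87, 3.40&0.68&0.836&0.986&0.988\\
23.1, 24.54, 27.56&20.95, 20.06, 34.03&0.39&0.836&0.900&0.905\\
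2.10, 21.39, 27.07&3.49, 18.17, 24.68&0.40&0.836&0.923&0.927\\
50.31, 58.63, 68.75&54.36, 66.41, 72.14&0.32&0.836&0.838&0.845\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
We located the RIP threshold of multi-weight nuclear norm minimization to within one unit of the order, expressed it through the principal angles, and optimized it over the weights. The converse statements are worst-case results for large $n$ and for $k\ge2(r+r')$, or $k\ge2r'$ under \eqref{regime}. Outside \eqref{zeta} and \eqref{regime} we have the variational formula \eqref{Phi} and explicit upper bounds, but no closed form. We do not claim that the constants in \eqref{err} are optimal.

\appendices
\section{Necessary Lemmas}
\subsection{Constructing the Bases}
Let the weights be aligned. Following \cite{eftekhari,daei,source}, write $\tilde u_i=c_iu_i-s_iu_i'$ for $i\le r$, where
\[
u_1,\dots,u_r;\qquad u_1',\dots,u_r';\qquad\tilde u_{r+1},\dots,\tilde u_{r'}
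\]
are orthonormal. Complete these three groups by a fourth to an orthonormal basis of $\R^n$, and do the same on the row side. In these bases, partition a matrix as
\begin{equation}\label{block}
H=\begin{bmatrix}H_{11}&C_v^T\\C_u&Y\end{bmatrix},\qquad H_{11}\in\R^{r\times r}.
\end{equation}
Put $\Delta_u=\diag(d_i)$ and
\[
L_u=\begin{bmatrix}\diag(l_i)\\0\end{bmatrix}\in\R^{(n-r)\times r},\quad
A_u=\begin{bmatrix}\Delta_u\\L_u\end{bmatrix},\quad
B_u=\diag(b_1,\dots,b_r,\lambda_{r+1},\dots,\lambda_{r'},1,\dots,1).
\]
Define $\Delta_v,L_v,A_v,B_v$ in the same way.

\begin{lem}\label{lem:basis}
We have $D(H)=\|B_uYB_v\|_*-\|A_u^THA_v\|_*$. Also $d_i\le1$, $l_i^2+b_i^2\le1$ and $\alpha_3=\|A_u\|+\|A_v\|$.
\end{lem}
\begin{proof}
Let $R=\left[\begin{smallmatrix}\Delta_u&L_u^T\\0&B_u\end{smallmatrix}\right]$. On the span of $u_i$ and $u_i'$,
\[
Q_u^2=I-(1-\lambda_i^2)\tilde u_i\tilde u_i^T=\begin{bmatrix}d_i^2&d_il_i\\d_il_i&l_i^2+b_i^2\end{bmatrix}.
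\]
The first row follows from \eqref{dlb}, and the last entry from the determinant $\lambda_i^2=d_i^2b_i^2$. Thus $Q_u^2=R^TR$, so $Q_u=OR$ with $O$ orthogonal. Since $R\U=\U$, we get $\Pi_u=OP_\U O^T$. The same holds on the row side, and orthogonal invariance gives the formula for $D$. The inequalities follow from $Q_u^2\preceq I$, and the last identity holds because $A_u$ and $A_v$ have orthogonal columns.
\end{proof}

\subsection{Singular Value Inequalities}
The first lemma is a standard form of the pinching inequality.
\begin{lem}\label{lem:pinch}
If $F_1^TF_1+F_2^TF_2\preceq I$ and $G_1^TG_1+G_2^TG_2\preceq I$, then $\|F_1ZG_1^T\|_*+\|F_2ZG_2^T\|_*\le\|Z\|_*$.
\end{lem}
\begin{proof}
For $Z$ of rank one this is the Cauchy--Schwarz inequality. Sum over the SVD of $Z$.
\end{proof}

Let $h(Y)=\sum_i\min\{1,\sigma_i(Y)\}$, so that $h(Y)\le\|Y\|_*$.
\begin{lem}\label{lem:clip}
For square matrices $Y,F,G$ of the same size,
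\[
h(Y)\le h(FYG^T)+\sum_i(1-\sigma_i(F))_++\sum_i(1-\sigma_i(G))_+ .
\]
\end{lem}
\begin{proof}
By transposition it suffices to treat $G=I$. Let $F_1$ and $Y_1$ be obtained from $(F^TF)^{1/2}$ and $Y$ by lowering to $1$ all singular values above $1$. Then $F_1^2\preceq F^TF$, and $Y_1=YC$ with $\|C\|\le1$. Hence $\sigma_i(F_1Y_1)\le\min\{1,\sigma_i(FY)\}$, and
\[
h(Y)=\|Y_1\|_*\le\|F_1Y_1\|_*+\Tr(I-F_1)\le h(FY)+\sum_i(1-\sigma_i(F))_+ .\qedhere
\]
\end{proof}

In \eqref{block}, the matrix $H-\diag(0,Y)$ has rank at most $2r$. Therefore
\begin{equation}\label{interlace}
\sigma_{2r+i}(H)\le\sigma_i(Y).
\end{equation}
The next lemma improves this when the off-diagonal blocks are large. It is the step that makes \eqref{exact} exact.
\begin{lem}\label{lem:inertia}
In \eqref{block}, let $\|H_{11}\|\le t$ with $t>0$. Put $N_u=(I+C_uC_u^T/t)^{-1/2}$ and $N_v=(I+C_vC_v^T/t)^{-1/2}$. Then
\[
\min\{1,\sigma_{2r+i}(H)\}\le\sigma_i(N_uYN_v),\qquad1\le i\le n-2r .
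\]
\end{lem}
\begin{proof}
For a square matrix $Z$, the quadratic form $(p,q)\mapsto2p^TZq$ has eigenvalues $\pm\sigma_j(Z)$. We may assume that $x=\sigma_i(N_uYN_v)<1$. By the Courant--Fischer theorem and a change of variables, there is a subspace of $\R^{2(n-r)}$ of codimension at most $i-1$ on which
\[
2p^TYq\le x(\|p\|_2^2+\|q\|_2^2+\omega),\qquad\omega:=(\|C_u^Tp\|_2^2+\|C_v^Tq\|_2^2)/t .
\]
For such $(p,q)$ let $p_1=-C_v^Tq/t$, $q_1=-C_u^Tp/t$, $\hat p=(p_1,p)$ and $\hat q=(q_1,q)$. Then $2p_1^TH_{11}q_1\le t(\|p_1\|_2^2+\|q_1\|_2^2)=\omega$, so
\[
2\hat p^TH\hat q=2p_1^TH_{11}q_1-2\omega+2p^TYq\le2p^TYq-\omega\le x(\|\hat p\|_2^2+\|\hat q\|_2^2).
\]
The pairs $(\hat p,\hat q)$ form a subspace of $\R^{2n}$ of codimension at most $2r+i-1$. Hence $\sigma_{2r+i}(H)\le x$.
\end{proof}

\section{Null Space Property}
\begin{lem}\label{lem:nsp}
Let $f(Z)=\|Q_uZQ_v\|_*$.
\begin{enumerate}
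\item[(i)] $D(H+E)\le D(H)+\|E\|_*$ for all $H$ and $E$.
\item[(ii)] If $f(X+H)\le f(X)$, then $D(H)\le2\|X_{r^+}\|_*$.
\item[(iii)] If $D(H)<0$, there is a rank-$r$ matrix $X$ with subspaces $\U,\V$ such that $f(X+tH)<f(X)$ for small $t>0$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows from the triangle inequality, Lemma~\ref{lem:pinch} and $f(E)\le\|E\|_*$.

For (ii), note that $Q_uX_rQ_v=\Pi_uQ_uX_rQ_v\Pi_v$. Lemma~\ref{lem:pinch} and the triangle inequality give $f(X_r+H)\ge f(X_r)+D(H)$. Also $f(X_r+H)\le f(X+H)+f(X_{r^+})\le f(X_r)+2f(X_{r^+})$.

For (iii), let $\hat U,\hat V$ be orthonormal bases of $Q_u\U,Q_v\V$, and let $W=\hat U^TQ_uHQ_v\hat V$. Choose an orthogonal $S$ with $\langle S,W\rangle=-\|W\|_*$, and put $X=Q_u^{-1}\hat US\hat V^TQ_v^{-1}$. The directional derivative of the nuclear norm at $\hat US\hat V^T$ along $N$ is $\langle\hat US\hat V^T,N\rangle+\|\Pi_u^\perp N\Pi_v^\perp\|_*$ \cite{watson}. For $N=Q_uHQ_v$ this equals $D(H)$.
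\end{proof}

\section{Proof of Theorem \ref{thm:crit}}\label{app:crit}
\subsection{Recovery}
The error $H=\widehat X-X$ satisfies $\|\A(H)\|_2\le2e$ and, by Lemma~\ref{lem:nsp}(ii), $D(H)\le2\|X_{r^+}\|_*$. It therefore suffices to prove, for every $H\ne0$,
\begin{equation}\label{goal}
\|H\|_F\le\max\left\{\frac2\kappa\sqrt{\frac{k\delta}{1-\delta^2}}\,D(H),\ \frac{\sqrt{\delta(1+\delta_k)}}{\delta-\delta_k}\|\A(H)\|_2\right\}.
\end{equation}
Let $H=\sum_i\sigma_ip_iq_i^T$ be an SVD. The function $t\mapsto\sum_i\varphi(t\sigma_i)$ is positive for small $t>0$ and tends to $-\infty$. Since \eqref{goal} is homogeneous, we may assume that its maximum $V$ is attained at $t=1$.

Put $a_j=\sum_{i\le j}\sigma_i^2$ and $T_j=\sum_{i>j}\sigma_i$. Let $j_-$ count the $\sigma_i>1$ and let $j_+$ count the $\sigma_i\ge1$. The signs of the one-sided derivatives at $t=1$ give $a_{j_-}\le\tau T_{j_-}$ and $a_{j_+}\ge\tau T_{j_+}$. Between these indices, $a_j-\tau T_j$ grows in steps of $1+\tau=1/(1-\delta)$. So there is $j\in[j_-,j_+]$ for which $a=a_j$ and $T=T_j$ satisfy
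\[
a=\tau T+\frac{\xi}{1-\delta},\qquad0\le\xi<1 .
\]
Here $j\ge1$, because $H\ne0$. Since $\sigma_i\ge1$ for $i\le j$ and $\sigma_i\le1$ for $i>j$,
\begin{equation}\label{V}
V=j-(1-\rho)a+\rho T=j+\frac\rho2T-\frac{\xi}{1+\delta},\qquad
\|H\|_F^2\le a+T=\frac{T+\xi}{1-\delta}.
\end{equation}

\emph{Case 1: $V>k-\frac1{1+\delta}=\Phi+\kappa$.} Since $j\ge\xi$, \eqref{V} gives $V\ge\frac\rho2(T+\xi)$, and thus $\|H\|_F^2\le2V/(\rho(1-\delta))$. By \eqref{Phi}, $V-\Phi\le\rho D(H)$. The function $\sqrt V/(V-\Phi)$ decreases for $V>\Phi$, so
\[
\sqrt V\le\frac{\sqrt{\Phi+\kappa}}{\kappa}(V-\Phi)\le\frac{\sqrt k}{\kappa}\,\rho D(H).
\]
As $2\rho/(1-\delta)=4\delta/(1-\delta^2)$, the first bound in \eqref{goal} follows.

\emph{Case 2: $V\le k-\frac1{1+\delta}$.} Now \eqref{V} gives $\frac\rho2T<k-j$. Hence $(\sigma_i)_{i>j}$ lies in the polytope
\[
\Big\{x\in[0,2/\rho]^{n-j}:\ \sum_ix_i\le2(k-j)/\rho\Big\}.
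\]
Its vertices have entries in $\{0,2/\rho\}$, and at most $k-j$ of these are nonzero. As in \cite{caizhang}, write $(\sigma_i)_{i>j}$ as the mean of a random vertex $x$. Put $H_0=\sum_{i\le j}\sigma_ip_iq_i^T$ and $Z=H_0+\sum_{i>j}x_ip_iq_i^T$. Then $\mathbb EZ=H$ and, since $T\le a/\tau$,
\[
\mathbb E\|Z\|_F^2=a+2T/\rho\le a(1+1/z)=a/\delta^2 .
\]
Every matrix in the span of $H_0$ and $Z$ has rank at most $k$. Polarization gives
\[
\langle H_0,Z\rangle-\langle\A(H_0),\A(Z)\rangle\le\delta_k\|H_0\|_F\|Z\|_F .
\]
Taking means, we obtain $a-\sqrt{(1+\delta_k)a}\,\|\A(H)\|_2\le a\delta_k/\delta$. Together with $\|H\|_F^2\le a+T\le a/\delta$, this is the second bound in \eqref{goal}. Part (a) is proved.

\subsection{Failure}
Let $H_1$ have rank at most $k$ and $J(H_1)>k+\rho/4$. Choose $c\le J(H_1)$ with $k+\rho/4<c\le k+\rho/2$. Scale $H_1$ down so that $J(H_1)=c$ and $J(tH_1)<c$ for $0\le t<1$. Write $F=\sum_i\varphi(\sigma_i(H_1))$. For $0\le t<1$ we have $\varphi(tx)\ge t^2\varphi(x)$, so $c>t^2F+t(c-F)$. This means $c>-tF$, and hence $F\ge-c$.

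Next raise to $1$ every singular value of $H_1$ that lies in $(0,1)$. If $E$ is the change in $H_1$, then $F$ grows by $\rho\|E\|_*$, and $D$ grows by at most $\|E\|_*$ by Lemma~\ref{lem:nsp}(i). For the new matrix we thus have
\[
F-\rho D(H_1)\ge c,\qquad-c\le F\le\rho k<k .
\]
Choose $T$ with $k+\rho/4<F+\rho T<c$. Then $0<T<-D(H_1)$ and $T<2c/\rho\le(1+1/\delta)k+1$.

Let $H_2$ have $\lfloor T\rfloor$ singular values equal to $1$ and one equal to $x=T-\lfloor T\rfloor$, with column and row spaces orthogonal to those of $H_1$. The assumption on $n$ leaves room for it. The sum $H=H_1+H_2$ satisfies $D(H)\le D(H_1)+T<0$. Its singular values satisfy
\[
\rho\|H\|_F^2-\sum_i(\sigma_i^2-1)_+=F+\rho T-\rho(x-x^2)>k .
\]
Since $\sum_{i\le k}\sigma_i^2\le k+\sum_i(\sigma_i^2-1)_+$, the ratio $\rho_0=\sum_{i\le k}\sigma_i^2/\|H\|_F^2$ is less than $\rho$. Define
\[
\A(Z)=\sqrt{\frac2{2-\rho_0}}\ \mathrm{vec}\left(Z-\frac{\langle Z,H\rangle}{\|H\|_F^2}H\right).
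\]
If $Z$ has rank at most $k$, then $\langle Z,H\rangle^2\le\rho_0\|H\|_F^2\|Z\|_F^2$. Hence $\delta_k(\A)\le\rho_0/(2-\rho_0)<\delta$. As $\A(H)=0$, Lemma~\ref{lem:nsp}(iii) proves (b).

\subsection{Rank of a Maximizer}
The function $\psi(x)=\rho x-\varphi(x)$ is non-decreasing, and
\[
J(H)=\rho\big(\|H\|_*-D(H)\big)-\sum_i\psi(\sigma_i(H)).
\]
Given $H$, choose an orthogonal $O$ with $\langle O,H\rangle=\|H\|_*$. Let $P$ be the projection onto $\U+\widetilde\U+O(\V+\widetilde\V)$, and let $\bar P=O^TPO$. Put $H_1=PH\bar P$ and $H_2=P^\perp H\bar P^\perp$. The rank of $H_1$ is at most $2(r+r')$.

Since $O=PO\bar P+P^\perp O\bar P^\perp$, we have $\|H\|_*\le\|H_1\|_*+\|H_2\|_*$. The range of $P$ contains the ranges of $I-Q_u$ and $\Pi_u$. So $P$ commutes with $Q_u$ and $\Pi_u$, and on its kernel $Q_u=I$ and $\Pi_u=0$. The same holds for $\bar P$, $Q_v$ and $\Pi_v$. The second term of $D$ is therefore the same for $H$ and $H_1$, and Lemma~\ref{lem:pinch} applied to the first term gives $D(H)\ge D(H_1)+\|H_2\|_*$. Finally $\sigma_i(H_1)\le\sigma_i(H)$. It follows that $J(H_1)\ge J(H)$, which proves (c).

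\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Put
\[
m(x)=\varphi(x)+(1-\rho)x^2=\min\{1,\rho x+(1-\rho)x^2\},\qquad M(H)=\sum_im(\sigma_i(H)).
\]
The function $m$ is non-decreasing and equals $1$ on $[1,\infty)$. We have
\begin{equation}\label{JM}
J(H)=M(H)-(1-\rho)\|H\|_F^2-\rho D(H),\qquad M(Y)\le\rho h(Y)+(1-\rho)\|Y\|_F^2 .
\end{equation}
Since $\rho\tau-(1-\rho)\tau^2=z$, the first identity shows, for arbitrary weights, that
\begin{equation}\label{witness}
D(G)\le-\|G\|_F^2\ \text{ and }\ \tau\sigma_{2r}(G)\ge1\quad\Longrightarrow\quad J(\tau G)\ge2r+z\|G\|_F^2 .
\end{equation}

\subsection{Part (a)}
Let $g=\|A_u\|\|A_v\|\le(\alpha_3/2)^2$ and $\sigma_i=\sigma_i(H)$. Then $\|A_u^THA_v\|_*\le g\sum_{i\le r}\sigma_i$. For $i\le r$,
\[
\varphi(\sigma_i)+\rho g\sigma_i\le1-(1-\rho)\sigma_i^2+\rho g\sigma_i\le1+zg^2 .
\]
For $r<i\le2r$ we use $\varphi\le1$. For the remaining indices, $\varphi(x)\le\rho\min\{1,x\}$, so \eqref{interlace} and Lemma~\ref{lem:clip} give
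\[
\sum_{i>2r}\varphi(\sigma_i)\le\rho h(Y)\le\rho\|B_uYB_v\|_*+2r'.
\]
Adding these bounds and using Lemma~\ref{lem:basis} proves (a).

\subsection{Part (b)}
For an orthogonal $S\in\R^{r\times r}$, let
\[
G_S=\begin{bmatrix}\Delta_uS\Delta_v&\Delta_uSL_v^T\\L_uS\Delta_v&0\end{bmatrix}.
\]
The matrix $(S_{ij}^2)$ is doubly stochastic. By Birkhoff's theorem, $\|G_S\|_F^2=\sum_{i,j}S_{ij}^2w_{ij}\le\nu^2$. Given $H$, choose $S$ such that
\[
\|A_u^THA_v\|_*=\langle A_uSA_v^T,H\rangle=\langle G_S,H\rangle+\langle S,L_u^TYL_v\rangle .
\]
Let $\widetilde B_u$ be $B_u$ with each $b_i$ replaced by $\beta_i$, and define $\widetilde B_v$ likewise. Then $\widetilde B_u^2+\zeta L_uL_u^T=B_u^2$ and $\widetilde B_v^2+\zeta^{-1}L_vL_v^T=B_v^2$. Apply Lemma~\ref{lem:pinch} to $Z=B_uYB_v$ with
\[
F_1=\widetilde B_uB_u^{-1},\quad F_2=\zeta^{1/2}L_u^TB_u^{-1},\quad G_1=\widetilde B_vB_v^{-1},\quad G_2=\zeta^{-1/2}L_v^TB_v^{-1}.
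\]
This gives $\|\widetilde B_uY\widetilde B_v\|_*+\|L_u^TYL_v\|_*\le\|B_uYB_v\|_*$, and hence
\[
-D(H)\le\langle G_S,H\rangle-\|\widetilde B_uY\widetilde B_v\|_* .
\]
Write
\[
E=H-\tau G_S=\begin{bmatrix}E_{11}&E_v^T\\E_u&Y\end{bmatrix}.
\]
Completing the square in \eqref{JM}, we obtain
\begin{equation}\label{square}
J(H)\le z\nu^2+M(H)-(1-\rho)\|E\|_F^2-\rho\|\widetilde B_uY\widetilde B_v\|_* .
\end{equation}
By \eqref{interlace}, \eqref{JM} and Lemma~\ref{lem:clip},
\[
M(H)\le2r+M(Y)\le2r+\rho\big(\|\widetilde B_uY\widetilde B_v\|_*+\mu+\eta\big)+(1-\rho)\|Y\|_F^2 .
\]
Since $\|Y\|_F\le\|E\|_F$, part (b) follows.

\subsection{Part (c): Upper Bound}
We use the other three blocks of $E$ to remove $\eta$. Since $\beta_i^{-2}-1\ge1-b_i^2\ge l_i^2$ and $\bar d_j\le1$, condition \eqref{regime} implies $\tau\ge4$. Thus $z\ge1$.

Let $E'$ be the part of the SVD of $E_{11}$ with singular values above $\tau$. Its rank is at most $\|E_{11}\|_F^2/\tau^2\le(1-\rho)\|E_{11}\|_F^2$. The matrix $H'=H-\diag(E',0)$ has the same blocks $C_u,C_v,Y$ as $H$. Its leading block has norm at most $2\tau$, because $\|\Delta_uS\Delta_v\|\le1$. By Weyl's inequality, $M(H)\le\operatorname{rank}E'+M(H')$. Lemma~\ref{lem:inertia} applied to $H'$ with $t=2\tau$, together with \eqref{JM} and $\|N_u\|,\|N_v\|\le1$, now gives
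\begin{equation}\label{MH}
M(H)\le2r+\rho h(N_uYN_v)+(1-\rho)\big(\|E_{11}\|_F^2+\|Y\|_F^2\big).
\end{equation}

Let $W_u=\diag(\beta_1,\dots,\beta_r,1,\dots,1)$, and define $W_v$ likewise. From $\tau L_uS\Delta_v=C_u-E_u$ we get
\[
\tau^2\big(\min_j\bar d_j^2\big)L_uL_u^T\preceq(C_u-E_u)(C_u-E_u)^T\preceq2C_uC_u^T+2E_uE_u^T .
\]
By \eqref{regime}, the left side dominates $4\tau(W_u^{-2}-I)$. Dividing by $4\tau$ gives $W_u^{-2}\preceq N_u^{-2}+E_uE_u^T/(2\tau)$. For $F=W_uN_u^{-1}$ this reads
\[
I-FF^T\preceq W_uE_uE_u^TW_u/(2\tau).
\]
Comparing eigenvalues, we find
\[
\sum_i(1-\sigma_i(F))_+\le\sum_i(1-\sigma_i(F)^2)_+\le\|E_u\|_F^2/(2\tau).
\]
The same argument applies on the row side. Two applications of Lemma~\ref{lem:clip} yield
\[
h(N_uYN_v)-\frac{\|E_u\|_F^2+\|E_v\|_F^2}{2\tau}\le h(W_uYW_v)\le\|\widetilde B_uY\widetilde B_v\|_*+\mu .
\]
As $\rho/(2\tau)=1-\rho$, inequality \eqref{MH} becomes
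\[
M(H)\le2r+\rho\mu+\rho\|\widetilde B_uY\widetilde B_v\|_*+(1-\rho)\|E\|_F^2 .
\]
With \eqref{square}, this proves $\Phi\le2r+\rho\mu+z\nu^2$.

\subsection{Part (c): Lower Bound}
Let $S$ be the matrix of a permutation $\pi$ that attains $\nu^2$, and let $G=G_S$. The last block of $G$ vanishes, so
\[
-D(G)\ge\langle A_uSA_v^T,G\rangle=\|G\|_F^2=\nu^2 .
\]
Up to a reordering of rows and columns, the nonzero part of $G$ is the direct sum of the $r$ matrices
\[
\begin{bmatrix}d_i\bar d_j&d_i\bar l_j\\l_i\bar d_j&0\end{bmatrix},\qquad j=\pi(i).
\]
The smaller singular value of a $2\times2$ matrix is at least its absolute determinant divided by its Frobenius norm. Here this ratio is $d_il_i\bar d_j\bar l_j/\sqrt{w_{ij}}\ge1/\tau$. So \eqref{witness} gives $J(\tau G)\ge2r+z\nu^2$.

Since $n\ge2r'$, we can take distinct vectors $x_i$ and $y_i$, $r<i\le r'$, from the fourth groups of the column and row bases. Add $\sum_{i>r}(\tilde u_iy_i^T+x_i\tilde v_i^T)$ to $\tau G$. This creates $2(r'-r)$ new singular values equal to $1$, and it raises $D$ by $\sum_{i>r}(\lambda_i+\gamma_i)$. So $J$ grows by $\rho\mu$. The resulting matrix has rank $2r'$ and attains the upper bound.

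\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
\subsection{Part (a)}
Let $U=[u_i]$ and $V=[v_i]$ hold the principal vectors of $\U$ and $\V$. These do not depend on the weights. The vectors
\[
p_i=P_{\widetilde\U^\perp}u_i/s_i=s_iu_i+c_iu_i',\qquad\bar p_i=P_{\widetilde\V^\perp}v_i/\bar s_i=\bar s_iv_i+\bar c_iv_i'
\]
are fixed by every $Q_u$ and $Q_v$, respectively. Define
\[
G=\sum_{i=1}^rg_i\,(p_iv_i^T+u_i\bar p_i^T),\qquad g_i=\frac{\sqrt{s_i\bar s_i}}{1+s_i\bar s_i}.
\]
This is a direct sum of the blocks $g_i\left[\begin{smallmatrix}s_i+\bar s_i&\bar c_i\\c_i&0\end{smallmatrix}\right]$, whose squared Frobenius norms are $2g_i^2(1+s_i\bar s_i)$. Hence $G$ has rank $2r$, $\|G\|_F^2=\nu_\star^2$, and
\[
\sigma_{2r}(G)\ge\min_i g_ic_i\bar c_i/2\ge\min_ic_i\bar c_i\sqrt{s_i\bar s_i}/4\ge1/\tau .
\]

The first term of $D(G)$ vanishes, since $\Pi_u^\perp Q_uU=0$ and $\Pi_v^\perp Q_vV=0$. For the second term, take QR factorizations $Q_uU=\hat UR$ and $Q_vV=\hat V\bar R$ with positive diagonals. Then $\hat U^TQ_uU=R$ and
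\[
\hat U^TQ_u[p_1,\dots,p_r]=R^{-T}U^T[p_1,\dots,p_r]=R^{-T}\diag(s_i),
\]
and similarly on the row side. Therefore
\[
\hat U^TQ_uGQ_v\hat V=R^{-T}\diag(g_is_i)\bar R^T+R\diag(g_i\bar s_i)\bar R^{-1}.
\]
The first summand is a product of lower triangular matrices, and the second is a product of upper triangular matrices. Bounding the nuclear norm below by the trace gives
\[
-D(G)\ge\sum_ig_i\left(s_i\frac{\bar R_{ii}}{R_{ii}}+\bar s_i\frac{R_{ii}}{\bar R_{ii}}\right)\ge2\sum_ig_i\sqrt{s_i\bar s_i}=\nu_\star^2 .
\]
By \eqref{witness}, $J(\tau G)\ge2r+z\nu_\star^2$. The claim about failure follows from Theorem~\ref{thm:crit}(b), since $\rho<1$.

\subsection{Parts (b)--(d)}
In all three parts $\mu=0$.

For (b), substitution in \eqref{dlb} gives $d_i^2=2\lambda_i^2$, $l_i^2=(1-d_i^2)/2$ and $b_i^2=1/2$, and similarly on the row side. So \eqref{zeta} holds with $\zeta=1$, $\beta_i=\lambda_i$ and $\bar\beta_i=\gamma_i$. Moreover $w_{ij}=\lambda_i^2+\gamma_j^2$, so $\nu=\nu_0$. Theorem~\ref{thm:main}(b) gives $\Phi(\delta)\le4r+z\nu_0^2=k-1$, and Theorem~\ref{thm:crit}(a) applies.

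For (c), substitution gives
\[
d_i^2=\frac{s_i(s_i+\bar s_i)}{1+s_i\bar s_i},\quad
\bar d_i^2=\frac{\bar s_i(s_i+\bar s_i)}{1+s_i\bar s_i},\quad
l_i^2=\frac{1-d_i^2}{1+\zeta},\quad
\bar l_i^2=\frac{\zeta(1-\bar d_i^2)}{1+\zeta}.
\]
Condition \eqref{zeta} holds because
\[
\frac{\zeta l_i^2}{b_i^2}=\frac{c_i^2}{1+s_i\bar s_i}<1,\qquad\frac{\bar l_i^2}{\zeta\bar b_i^2}=\frac{\bar c_i^2}{1+s_i\bar s_i}<1 .
\]
Next, $w_{ij}=(\zeta d_i^2+\bar d_j^2)/(1+\zeta)=\lambda_i^2+\gamma_j^2$, so $\nu=\nu_\star$. The value \eqref{exact} then equals the lower bound of part (a).

For (d), note that $\nu_\star^2$ is of order $\epsilon^2$. Define $\delta$ by $z\nu_\star^2=k-2r+\frac14$. Then $\tau$ is of order $\epsilon^{-2}$, so for small $\epsilon$ part (a) shows that $(k,\delta)$ fails for all weights. This gives the upper bound.

For the stated weights, as $\epsilon\to0$,
\[
d_i^2\sim\sqrt\epsilon\,s_i,\qquad l_i^2\sim s_i/\sqrt\epsilon\to0,\qquad b_i\to1,
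\]
and similarly on the row side. Thus \eqref{zeta} holds with $\zeta=1$, $\eta\to0$, and $w_{ij}\sim2s_i\bar s_j$. Both lists of sines are non-increasing, so the rearrangement inequality gives $\nu^2\sim\nu_\star^2$. Fix $0<q<k-2r-\frac12$ and define $\delta$ by $z\nu_\star^2=q$. Then $\delta\to1$, and Theorem~\ref{thm:main}(b) gives
\[
\Phi(\delta)+\frac1{1+\delta}\le2r+q+\frac12+o(1)<k .
\]
Theorem~\ref{thm:crit}(a) now gives the lower bound.

\end{document}
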